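# Weak Instruments with the Additive Competing Risk Model: Sharp Bounds on Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage instrumental variable estimator for the additive subdistribution hazard model comes with a rule borrowed from linear regression: check that the first-stage F-statistic exceeds 10. We ask when the hazard model needs such a rule. With a weak instrument, the coverage of the Wald interval is governed by an endogeneity correlation $\rho$, which a linear model leaves unrestricted. We find its exact supremum in the hazard model. If no patient profile has a risk above $p$ for the event of interest, then $\rho^2\le p$ for $p\le0.796$, whatever the effect size, the censoring distribution and the competing causes. For larger $p$ a second explicit formula takes over, and the worst case then has no confounding at all. We also prove $|\rho|\le(\Gamma-1)/(\Gamma+1)$ when subdistribution hazard ratios are at most $\Gamma\le3.6$. Together with published evaluations of the limiting Wald distribution, these bounds show that the nominal 95% interval is asymptotically valid for an arbitrarily weak instrument if $p\le0.31$ or $\Gamma\le3.59$. Validity can fail at $p=0.33$ and at $\Gamma=3.85$.

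## 1 Introduction

Instrumental variables (IV) allow an exposure effect to be estimated when some confounders are not measured. The instruments available in medical research, such as genotype or prescribing preference, often explain little of the exposure. The IV estimator is then far from normal, and its usual confidence interval may be misleading.

Our question comes from Zheng, Dai, Hari and Zhang [1], who extended two-stage estimation for additive hazards [2, 3] to the subdistribution hazard. They recommend checking instrument strength and quote the criterion $F>10$. Yet in the eighteen settings of their Table 1 where the instrument has no effect on the exposure, the nominal 95% interval covers between 91% and 98% of the time. We ask whether a hazard model gives some protection against weak instruments, and exactly how much.

In linear models there is no general protection. An interval that is always bounded has worst-case coverage zero [4]. Under the asymptotics of Staiger and Stock [5], coverage depends on the strength of the instrument and on the correlation $\rho$ between the structural and first-stage errors; see [6] for the two-sample analogue. Lee *et al.* [7] and Angrist and Kolesár [8] found that with one instrument the 95% interval is valid at every strength if $|\rho|\le0.565$. The latter argue from economic applications that $\rho$ is usually moderate, but the linear model itself does not restrict it.

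For competing risks, later IV methods include residual inclusion [9], recursive estimation of cause-specific effects [10], and structural nested models for cumulative incidence [11]. Their theory holds the strength of the instrument fixed, and we know of no bound on $\rho$ in this literature. It is a classical observation that a binary outcome cannot be highly correlated with its predictors when the risks lie in a narrow range [12]. This suggests a bound when the exposure has no effect. A confidence interval, however, must also cover nonzero effects. An exposure with an effect changes the composition of the risk set, and this creates a second source of endogeneity with no counterpart in the linear model. Our results control the two sources jointly.

Section 2 describes the model and the interval, and Section 3 states the results. Section 4 gives examples that show how sharp they are. Section 5 discusses their use and limitations. The proofs are in the appendix.

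## 2 Model

### 2.1 Notation

Let $T$ be the failure time, $\epsilon$ its cause and $C$ the censoring time. Put $T^*=T\wedge C$ and $\delta=I(T\le C)$. The exposure $X_e$ and the instrument $X_I$ are scalar. The measured and unmeasured covariates are $X_o$ and $X_u$, and $X=(X_e,X_o,X_u,X_I)$. We observe $n$ independent copies of $(T^*,\delta,\delta\epsilon,X_e,X_o,X_I)$ and study cause 1 on $[0,\tau]$.

Write $N(t)=I(T\le t,\epsilon=1)$, $Y(t)=1-N(t-)$ and $G(t)=P(C\ge t)$. The censoring weight of Fine and Gray [13] is
$$R(t)=I(C\ge T\wedge t)\,G(t)/G(T\wedge t).$$
Its version with the Kaplan–Meier estimator $\hat G$ is $\hat R(t)$.

### 2.2 Structural Additive Model

The subdistribution hazard of cause 1 and the exposure satisfy
$$\lambda_1(t\mid X)=h(t,X_u)+\beta_eX_e+\beta_o^{\mathsf T}X_o,\tag{1}$$
$$X_e=\gamma_0+\gamma_IX_I+\gamma_o^{\mathsf T}X_o+\Delta .\tag{2}$$
The error $\Delta$ may depend on $X_u$ in any way. We say that *confounding is constant* if $h(t,X_u)=h_0(t)+\beta_u^{\mathsf T}X_u$, which is the model of [1]. The competing causes are not modelled.

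For fixed $t$ and $X_o$, let $\underline\lambda(t,X_o)$ and $\overline\lambda(t,X_o)$ be the infimum and supremum of (1) as the exposure and the confounder vary separately over their possible values. All infima and suprema are essential ones. Define
$$L=\sup_{x_o}\int_0^\tau\overline\lambda(t,x_o)\,dt,\qquad p=1-e^{-L},\qquad \Gamma=\sup_{t,x_o}\frac{\overline\lambda(t,x_o)}{\underline\lambda(t,x_o)} .$$
Under constant confounding, $p$ is the largest cumulative incidence of cause 1 at $\tau$ over all profiles $(x_e,x_o,x_u)$. The quantity $\Gamma$, which may be infinite, is the largest subdistribution hazard ratio between profiles with the same measured covariates.

### 2.3 The Two-Stage Interval

The weighted Lin–Ying [14] fit on a covariate vector $V$ is
$$\Big[\sum_i\int_0^\tau\{V_i-\bar V(t)\}^{\otimes2}\hat R_iY_i\,dt\Big]^{-1}\sum_i\int_0^\tau\{V_i-\bar V(t)\}\hat R_i\,dN_i,\tag{3}$$
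where $\bar V(t)$ is the mean with weights $\hat R_i(t)Y_i(t)$. The displays in [1] carry the censoring weight twice. We use it once, as in [13].

The two-stage estimator applies (3) to $(\hat X_e,X_o)$, where $\hat X_e$ is the least squares fit of (2). Equivalently, $\hat\beta_e=\hat\theta/\hat\gamma_I$, where $\hat\theta$ is the coefficient of $X_I$ when (3) is applied to $(X_I,X_o)$.

Let $\hat\Sigma$ be a consistent estimator of the asymptotic covariance matrix $\Sigma$ of $\sqrt n(\hat\theta,\hat\gamma_I)$, such as the stacked sandwich estimator. The Wald interval is $\hat\beta_e\pm1.96\,\widehat{\rm se}$, with
$$\widehat{\rm se}^2=\frac{\hat\Sigma_{11}-2\hat\beta_e\hat\Sigma_{12}+\hat\beta_e^2\hat\Sigma_{22}}{n\hat\gamma_I^2}.$$
The variance formula in [1] treats the two stages as uncorrelated. Lemma 1 in the appendix shows that $\Sigma_{12}$ is generally nonzero, so we retain it.

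## 3 Theoretical Results

The following conditions are in force from now on. Expectations, and the quantities $p$ and $\Gamma$, refer to the limiting law $\gamma_I=0$ of Assumption 5.

**Assumption 1:** $(\Delta,X_u)$ is independent of $(X_I,X_o)$, with $E\Delta=0$ and $\sigma^2={\rm Var}(\Delta)>0$. The variables $X_I,X_o,\Delta$ and the function $h$ are bounded, and ${\rm Var}(X_I,X_o)$ is nonsingular.

**Assumption 2:** $E(X_I\mid X_o)$ is affine in $X_o$, as it is for a randomized instrument or saturated covariates. We put $Z=X_I-E(X_I\mid X_o)$ and scale the instrument so that $EZ^2=1$.

**Assumption 3:** Model (1) is a valid hazard for every profile, that is, $\underline\lambda\ge0$. Also $P\{N(\tau)=1\mid X_o\}>0$.

**Assumption 4:** $C$ is independent of $(X,T,\epsilon)$, $G$ is continuous on $[0,\tau]$, and $P(T^*\ge\tau)>0$.

**Assumption 5:** $\gamma_I=c/\sqrt n$ for some real $c$, possibly zero. The other coefficients and the law of $(X_I,X_o,X_u,\Delta,C)$ are fixed. The conditional law of $(T,\epsilon)$ given $X$ is also fixed. It depends only on $(X_e,X_o,X_u)$ and is continuous in $X_e$ in total variation.

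Define a residual and a mean time at risk by
$$M=\int_0^\tau R(t)\{dN(t)-Y(t)\lambda_1(t\mid X_o)\,dt\},\qquad D=E\Big\{Z^2\int_0^\tau R(t)Y(t)\,dt\Big\}.$$
The *endogeneity* of the two-stage estimator is
$$\rho={\rm corr}\{Z(M-\beta_eD\Delta),\;Z\Delta\}.$$
The first result carries the Staiger–Stock limit over to this estimator.

**Theorem 1:** We have $\Sigma={\rm Var}\{Z(M/D,\Delta)^{\mathsf T}\}$ and
$$\frac{(\hat\beta_e-\beta_e)^2}{\widehat{\rm se}^2}\to_d\mathcal W=\frac{\zeta^2f^2}{f^2-2\rho\zeta f+\zeta^2}.$$
Here $(\zeta,f)$ is bivariate normal with means $(0,c/\sigma)$, unit variances and correlation $\rho$.

By Lemma 1, the covariance in the numerator of $\rho$ is
$$\int_0^\tau E\{Z^2R(t)Y(t)\}\Big[{\rm Cov}_t\{\Delta,h(t,X_u)\}+\beta_e\{{\rm Var}_t(\Delta)-\sigma^2\}\Big]dt,\tag{4}$$
where the subscript $t$ denotes conditioning on $Y(t)=1$. The first term is confounding. The second arises because the first stage uses the whole cohort, while the second stage uses a risk set in which the variance of the exposure changes over time.

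Our main result gives the exact supremum of $|\rho|$.

**Theorem 2:** (a) Under constant confounding,
$$\frac{\rho^2}{1-\rho^2}\le\frac{\max(p,\;L-p)^2}{p(1-p)},\qquad L=-\log(1-p).\tag{5}$$
The bound is sharp for every $p\in(0,1)$. Let $p_0=0.7968\ldots$ be the positive solution of $L=2p$.

- For $p\le p_0$ the bound reads $\rho^2\le p$, and it is approached by models with $\beta_e=0$.
- For $p\ge p_0$ it is approached by models with no confounding.

(b) For arbitrary $h(t,X_u)$, the sharp bound $\rho^2\le p$ holds whenever $p\le3/4$.

The proof accounts for the variance of $\Delta$ that leaves the risk set over time. The exposure and the confounder each remove a share, and a convexity argument shows that the worst case in (a) gives the whole hazard to one of them.

When the event is common, $p$ is close to one and (5) says little. Hazard ratios then give a bound that holds for any length of follow-up.

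**Theorem 3:** Under constant confounding, if $\Gamma\le3.6$ then
$$|\rho|\le\frac{\Gamma-1}{\Gamma+1}.$$
The bound is sharp to first order as $\Gamma\to1$. It is false for $\Gamma=4.2$.

To turn these bounds into coverage statements we use two published numerical evaluations of the law of $\mathcal W$. Let $\rho_*$ be the largest number such that $P(\mathcal W>1.96^2)\le0.05$ for all $c$ and all $|\rho|\le\rho_*$. Then $\rho_*=0.565$ to three decimals [7, 8]. Further, $P(\mathcal W>1.96^2)\le0.10$ for all $c$ when $|\rho|<0.76$ [8]. Theorems 1–3 do not depend on these evaluations.

**Corollary:** (a) The Wald interval has limiting coverage at least 95% for every $c$ if $p\le\rho_*^2\approx0.32$, or if confounding is constant and $\Gamma\le3.59$.

(b) Its limiting coverage is at least 90% for every $c$ if $p\le0.57$.

(c) In (a), $\rho_*^2$ cannot be replaced by any larger number. The constant $3.59$ cannot be replaced by $3.85$, even among models with no confounding.

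**Proof:** Parts (a) and (b) follow from Theorems 1–3. For (c), note that $\rho$ is continuous in the parameters of the examples in Section 4. Among versions of the first example with $p\le p_1$, $|\rho|$ therefore takes every value in $(0,\sqrt{p_1})$. Among unconfounded versions of the second with $\Gamma\le3.85$, it takes every value in $(0,0.568)$. The claim follows from the definition of $\rho_*$. ∎

## 4 Numerical Examples

The examples have no measured covariates and no censoring. The first-stage error is $\Delta=\Delta_0-\pi$, where $\Delta_0$ is Bernoulli$(\pi)$, and the subdistribution hazard is higher when $\Delta_0=1$. Each example has two versions. In the *confounded* version, $X_u=\Delta_0$ and $\beta_e=0$. In the *unconfounded* version there is no $X_u$, and $\beta_e$ equals the difference between the two hazards.

**A small high-risk group.** Let $\tau=1$, and let the hazard be $L\Delta_0$. The marginal hazard is at most $L\pi$, so $|M-N(1)|\le L\pi$. Hence, as $\pi\to0$,
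$${\rm Var}(M)=\pi p,\qquad{\rm Cov}(M,\Delta)=\pi p+O(\pi^2),\qquad\sigma^2=\pi(1-\pi),\qquad D\to1 .$$
It follows that
$$\frac{\rho^2}{1-\rho^2}=\frac{\{{\rm Cov}(M,\Delta)-\beta_eD\sigma^2\}^2}{\sigma^2{\rm Var}(M)-{\rm Cov}(M,\Delta)^2}\longrightarrow\frac{(p-\beta_e)^2}{p(1-p)} .$$
The two versions have $\beta_e=0$ and $\beta_e=L$, which proves the sharpness claims of Theorem 2. Table 1 lists values of the bound.

*Table 1: Supremum of $|\rho|$ under constant confounding, given the largest risk $p$.*

| $p$ | 0.10 | 0.20 | 0.319 | 0.50 | 0.577 | 0.797 | 0.90 |
|---|---|---|---|---|---|---|---|
| Supremum | 0.316 | 0.447 | 0.565 | 0.707 | 0.760 | 0.893 | 0.978 |

**Long follow-up.** Let the two hazards be $1$ and $\Gamma$, and let $\tau\to\infty$. In the limit, ${\rm Var}(M)=1$ and $D=1-\pi+\pi/\Gamma$. Substituting $s=e^{-t}$ in the covariance formula of Lemma 1 gives
$$r={\rm corr}(M,\Delta)=(\Gamma-1)\sigma\int_0^1\frac{s^{\Gamma-1}}{1-\pi+\pi s^{\Gamma-1}}\,ds .$$

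The confounded version has $\rho=r$. For $\pi=1/2$ this is asymptotic to $(\Gamma-1)/2$ as $\Gamma\to1$, which proves first-order sharpness in Theorem 3.

The unconfounded version has $\rho^2/(1-\rho^2)=(b-r)^2/(1-r^2)$, where $b=(\Gamma-1)\sigma D$. For $\pi=1/4$ the integral is the alternating series
$$4\sum_{j\ge1}\frac{(-1)^{j-1}}{3^j\{j(\Gamma-1)+1\}},$$
from which Table 2 is computed. Its last two rows give the counterexamples claimed in the Corollary and in Theorem 3.

*Table 2: Endogeneity with no confounding, for $\pi=1/4$ and $\tau\to\infty$.*

| $\Gamma$ | $r$ | $b$ | $\lvert\rho\rvert$ | $(\Gamma-1)/(\Gamma+1)$ |
|---|---|---|---|---|
| 2 | 0.2372 | 0.3789 | 0.144 | 0.333 |
| 3 | 0.3225 | 0.7217 | 0.389 | 0.500 |
| 3.6 | 0.3514 | 0.9226 | 0.521 | 0.565 |
| 3.85 | 0.3608 | 1.0057 | 0.569 | 0.588 |
| 4.2 | 0.3721 | 1.1217 | 0.628 | 0.615 |

## 5 Discussion

The additive hazard model protects the Wald interval against weak instruments when risks or hazard ratios are moderate. Neither condition refers to instrument strength. The risk condition concerns only the cause of interest, so it can hold when overall mortality is high.

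Risk factors unrelated to the exposure need not count towards $p$. If (1) holds for some $X_u$, it also holds with $X_u$ replaced by $\Delta$ and $h$ replaced by $E\{h(t,X_u)\mid\Delta,Y(t)=1\}$. This cannot increase $p$. The new $h$ generally has a time-varying confounding effect, which Theorem 2(b) allows.

The absence of confounding does not protect the interval. In a linear model it gives $\rho=0$. Here the second term of (4) remains, and by Theorem 2 it can bring $|\rho|$ arbitrarily close to one.

The results have several limitations.

- They concern asymptotic coverage. A weak instrument still gives an imprecise estimate, and selecting analyses by their F-statistic changes coverage [8].
- Like the consistency theory of [1], they need the independent error in (2). This generally excludes a binary exposure, such as the one in the transplant study of [1].
- The simulation in [1] uses an unbounded confounder and a different variance formula. It motivates our results but is not an instance of them.
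- We have found the critical risk exactly in terms of $\rho_*$, but have only located the critical hazard ratio between 3.59 and 3.85.

When neither condition is credible, Theorem 1 still justifies an Anderson–Rubin set [15]. It is obtained by inverting the test based on $\hat\theta-\beta\hat\gamma_I$ over hypothesized values $\beta$.

## Appendix

### Two lemmas

Changing the signs of $X_e$, $\Delta$ and $\beta_e$ does not change $|\rho|$, so take $\beta_e\ge0$. Define
$$A=\beta_e(\Delta-\inf\Delta),\qquad B_t=h(t,X_u)-\inf h(t,\cdot),$$
with suprema $a$ and $u(t)$. Under the limiting law,
$$\lambda_1(t\mid X)=\underline\lambda(t,X_o)+A+B_t,\qquad\overline\lambda=\underline\lambda+a+u(t).$$
Choose a constant $\ell$ with $0\le\ell\le\underline\lambda$, and put
$$\lambda_t=\ell+A+B_t,\qquad\Lambda_t=\int_0^t\lambda_s\,ds,\qquad S(t)=Ee^{-\Lambda_t}.$$
For a function $g$ of $(\Delta,X_u)$, let $E_tg=E(ge^{-\Lambda_t})/S(t)$. By Assumption 1 this equals $E\{g\mid Y(t)=1,X_I,X_o\}$. Write $m(t)=E_t\lambda_t$, so that $S'=-Sm$. Integrals without limits are over $[0,\tau]$, with respect to $dt$ unless indicated otherwise.

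**Lemma 1:** There is a positive nonincreasing function $w$ such that
$$D=\int wS,\qquad{\rm Cov}(ZM,Z\Delta)=\int wS\,{\rm Cov}_t(\Delta,\lambda_t),\qquad{\rm Var}(ZM)\ge\omega^2:=\int w^2Sm .$$

**Proof:** Let $Q_t=\exp[-\int_0^t\{\underline\lambda(s,X_o)-\ell\}\,ds]$ and $w(t)=G(t)E(Z^2Q_t)$. We have
$$E\{Y(t)\mid X\}=Q_te^{-\Lambda_t},\qquad E\{R(t)\mid X,T,\epsilon\}=G(t),\qquad\lambda_1(t\mid X_o)=\underline\lambda-\ell+m .$$
These give the two equalities.

The process $M^0(t)=N(t)-\int_0^tY(s)\lambda_1(s\mid X_o)\,ds$ is a martingale for the filtration generated by $(X_I,X_o)$ and $N$. Also $E(M\mid X,T,\epsilon)=\int G\,dM^0$. By Jensen's inequality,
$$E(Z^2M^2)\ge\int G^2E\{Z^2Q_t\lambda_1(t\mid X_o)\}S\ge\int G^2E(Z^2Q_t)Sm\ge\omega^2,$$
where the last step uses $E(Z^2Q_t)\le1$. ∎

If $\omega=0$, then $\lambda_t$ vanishes, $\beta_e=0$ and $\rho=0$. Assume from now on that $\omega>0$. Let $\sigma_A=\beta_e\sigma$ be the standard deviation of $A$, and put
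$$r=\frac1{\sigma\omega}\int wS\,{\rm Cov}_t(\Delta,\lambda_t),\qquad b=\frac{\sigma_AD}{\omega}\ge0 .$$
We will see that $|r|<1$. Since ${\rm Var}(Z\Delta)=\sigma^2$, Lemma 1 then gives
$$\frac{\rho^2}{1-\rho^2}=\frac{\omega^2(b-r)^2}{{\rm Var}(ZM)-\omega^2r^2}\le K:=\frac{(b-r)^2}{1-r^2}.\tag{A.1}$$

The next identity is a relative of the variance identity of Efron and Johnstone [16].

**Lemma 2:** For a bounded function $g$ of $(\Delta,X_u)$,
$$S(t){\rm Var}_t(g)+\int_0^tS(s)E_s\{\lambda_s(g-E_sg)^2\}\,ds={\rm Var}(g).$$
Moreover, $S(t){\rm Var}_t(g)\ge(\inf e^{-\Lambda_t})\,{\rm Var}(g)$.

**Proof:** We have $S(t){\rm Var}_t(g)=E\{e^{-\Lambda_t}(g-E_tg)^2\}$, which gives the inequality. For the identity, differentiate this expression. The derivative of $E_tg$ contributes nothing, because $E\{e^{-\Lambda_t}(g-E_tg)\}=0$. ∎

Put $\xi_t=(\Delta-E_t\Delta)/\sigma$ and $\phi(t)=S(t)E_t\xi_t^2$. Then $r\omega=c_A+c_B$, where
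$$c_A=\int wS\,E_t(A\xi_t)=\sigma_A\int w\phi\ge0,\qquad c_B=\int wS\,E_t(B_t\xi_t).$$

### Proof of Theorem 1:

Average the subdistribution survival function of (1) over $(\Delta,X_u)$. By Assumption 1, for every $n$,
$$\lambda_1(t\mid X_I,X_o)=h^*(t)+\beta_e\gamma_IX_I+(\beta_o+\beta_e\gamma_o)^{\mathsf T}X_o$$
with a fixed bounded $h^*$. By Assumption 2, replacing $X_I$ by $Z$ changes neither $\hat\theta$ nor $\hat\gamma_I$.

Let $V=(Z,X_o)$ and $dM_{ni}=dN_i-Y_i\lambda_1(t\mid V_i)\,dt$. For bounded $g$, define
$$U_n^g(t)=n^{-1/2}\sum_i\int_0^tg(V_i)\hat R_i\,dM_{ni}.$$
The error of (3), multiplied by $\sqrt n$, equals
$$\hat\Omega^{-1}\Big\{U_n^V(\tau)-\int\bar V\,dU_n^1\Big\},$$
where $n\hat\Omega$ is the matrix inverted in (3).

By Assumption 5, the law of $(V,T,\epsilon,C)$ converges in total variation. In the limit, $E(Z\mid X_o,T,\epsilon,C)=0$. Hence $\bar Z\to0$ uniformly in probability, and $\hat\Omega$ converges to a nonsingular block diagonal matrix with first entry $D$.

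Write $U_n^g=U_{n1}^g+U_{n2}^g$, where $U_{n1}^g$ has $R_i$ in place of $\hat R_i$. The process $U_{n1}^g$ is a normalized sum of independent centred processes of uniformly bounded variation, so it is asymptotically tight. The remainder is
$$U_{n2}^g(t)=-\int_0^t\frac1n\sum_ig(V_i)\,I(T_i<s,\delta_i=1,\epsilon_i\ne1)\,\lambda_1(s\mid V_i)\,H_n(T_i,s)\,ds,$$
where $H_n(s',s)=\sqrt n\{\hat G(s)/\hat G(s')-G(s)/G(s')\}$.

The martingale central limit theorem for the Kaplan–Meier estimator [17, Section IV.3] shows that $H_n$ is asymptotically tight in the supremum norm. Thus $U_{n2}^g$ has total variation $O_p(1)$. If $H_n$ is replaced by a fixed bounded function, then $U_{n2}^Z(\tau)\to0$ by the law of large numbers. By tightness, $H_n$ is with high probability uniformly close to one of finitely many such functions. Therefore $U_{n2}^Z(\tau)=o_p(1)$.

The process $\bar V$ has total variation $O_p(1)$, so integration by parts gives $\int\bar V\,dU_n^1=O_p(1)$. Approximating $U_{n1}^1$ uniformly by step functions and using $\bar Z\to0$ gives $\int\bar Z\,dU_n^1=o_p(1)$. Combining these facts with the least squares expansion of $\hat\gamma_I$, we obtain
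$$\sqrt n\begin{pmatrix}\hat\theta-\beta_e\gamma_I\\ \hat\gamma_I-\gamma_I\end{pmatrix}=n^{-1/2}\sum_iZ_i\begin{pmatrix}D^{-1}\int R_i\,dM_{ni}\\ \Delta_i\end{pmatrix}+o_p(1)\to_dN(0,\Sigma).$$
The matrix $\Sigma$ is nonsingular by Assumption 3, Lemma 1 and the bound $r^2<1$ in (A.2) below.

Let $s^2=(1,-\beta_e)\Sigma(1,-\beta_e)^{\mathsf T}$. Then $\sqrt n(\hat\theta-\beta_e\hat\gamma_I,\hat\gamma_I)\to_d(s\zeta,\sigma f)$. Hence, jointly,
$$\hat\beta_e-\beta_e\to_d\frac{s\zeta}{\sigma f},\qquad\widehat{\rm se}^2\to_d\frac{s^2(1-2\rho\zeta/f+\zeta^2/f^2)}{\sigma^2f^2}.$$
The theorem follows by continuous mapping. ∎

### Proof of Theorem 2:

Take $\ell=0$ and rescale time so that $\tau=1$. Assumption 3 gives $a+\int u(t)\le L$. We use $u(t)$ only as an upper bound on $B_t$, so we may add a constant to it and assume
$$a+u=L,\qquad\text{where } u=\int u(t).$$
Put $\underline S(t)=\exp\{-at-\int_0^tu(s)\,ds\}$. Then $e^{-\Lambda_t}\ge\underline S(t)$, and $\phi\ge\underline S$ by Lemma 2.

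*Step 1: variance removed from the risk set.* Define
$$J_A(t)=\int_0^tS(s)E_s(A\xi_s^2)\,ds,\qquad\omega_A^2=\int w^2S\,E_tA,$$
and define $J_B$ and $\omega_B$ in the same way. Then $\omega^2=\omega_A^2+\omega_B^2$, and Lemma 2 says that $\phi+J_A+J_B=1$.

It follows that $J_A'\le a\phi\le a(1-J_A)$, so $J_A(1)\le1-e^{-a}$. Likewise $J_B(1)\le1-e^{-u}$. Also $J_A(1)+J_B(1)=1-\phi(1)\le p$.

The Cauchy–Schwarz inequality gives $c_A^2\le\omega_A^2J_A(1)$ and $c_B^2\le\omega_B^2J_B(1)$. Consequently,
$$c_A^2\le(1-e^{-a})\omega_A^2,\qquad c_B^2\le(1-e^{-u})\omega_B^2,\qquad r^2\le p.\tag{A.2}$$
If $a=0$, then $b=0$ and $K\le p/(1-p)$. The same bound holds if $b\le r$. Assume from now on that $a>0$ and $b>r$.

*Step 2: the second term of (4).* We have $(b-r)\omega=\eta-c_B$, where
$$\eta=\sigma_A\int w(S-\phi)\le\sigma_A\int w(1-\underline S).$$
Let $\vartheta=\int\underline S$. The function $w$ is nonincreasing and $1/\underline S$ is nondecreasing. Chebyshev's integral inequality for the density $\underline S/\vartheta$ therefore gives
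$$\int w\le\vartheta^{-1}\int w\underline S.$$
Since $\sigma_A^2\le aEA$ and $S\,E_tA\ge\underline S\,EA$, we also have
$$\Big(\sigma_A\int w\underline S\Big)^2\le\vartheta\sigma_A^2\int w^2\underline S\le a\vartheta\,\omega_A^2 .$$
Together these give
$$\eta\le d\,\omega_A\quad\text{with}\quad d^2=\frac{a(1-\vartheta)^2}{\vartheta},\qquad\text{and}\qquad b^2\le\frac a\vartheta .\tag{A.3}$$

*Step 3: combining the terms.* If $c_B\le0$, then $(c_A+c_B)^2\le c_A^2+c_B^2$. By (A.2) and (A.3),
$$\omega^2(1-r^2)\ge e^{-a}\omega_A^2+e^{-u}\omega_B^2,\qquad0<(b-r)\omega\le d\,\omega_A+(1-e^{-u})^{1/2}\omega_B .$$
The Cauchy–Schwarz inequality now gives
$$K\le d^2e^a+e^u-1\qquad(c_B\le0).\tag{A.4}$$
If $c_B>0$, then $0<b-r\le d$ and $1-r^2\ge e^{-L}$, so
$$K\le d^2e^L\qquad(c_B>0).\tag{A.5}$$

*Part (a).* Under constant confounding, $\underline S(t)=e^{-Lt}$. Thus $\vartheta=p/L$ and $d^2=(a/L)(L-p)^2/p$. The right side of (A.5) is therefore at most $(L-p)^2/\{p(1-p)\}$.

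The right side of (A.4) is
$$\frac{(L-p)^2}{Lp}\,ae^a+e^{L-a}-1,$$
which is convex in $a\in[0,L]$. Its endpoint values are $p/(1-p)$ and $(L-p)^2/\{p(1-p)\}$. With (A.1), this proves (5).

*Part (b).* In general $\underline S(t)\ge e^{-u-at}$. Since $e^{-L}\ge1/4$,
$$a\vartheta\ge e^{-u}(1-e^{-a})=e^{-L}(e^a-1)\ge(e^a-1)/4 .$$
We also have $a-(e^a-1)/4\le1-e^{-a}$. Indeed, the right side minus the left vanishes at zero and has derivative $(e^{a/2}/2-e^{-a/2})^2$. Therefore
$$d^2=\frac{(a-a\vartheta)^2}{a\vartheta}\le e^u(1-e^{-a}),$$
and (A.4) is at most $e^L-1=p/(1-p)$.

It remains to treat $c_B>0$. We must show that $b\le\psi(r)$, where
$$\psi(x)=x+\{p(1-x^2)/(1-p)\}^{1/2}.$$
The function $\psi$ is concave and $c_A/\omega\le r\le\sqrt p$, so it suffices to check the two endpoints. The calculation leading to (A.4), with $c_B$ replaced by zero, gives $b\le\psi(c_A/\omega)$.

For the other endpoint, $x\le2(1-e^{-x})$ on $[0,\log4]$. Hence $L\le2p$, and $x^2/(e^x-1)$ is increasing on that interval. By (A.3),
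$$b^2\le\frac{e^La^2}{e^a-1}\le\frac{L^2}{p}\le4p=\psi(\sqrt p)^2 .$$
Sharpness was shown in Section 4. ∎

### Proof of Theorem 3:

Now $B_t=B$ and $u(t)=u$ do not depend on time. If $a+u=0$, then $\rho=0$. Otherwise take $\ell=\inf\underline\lambda>0$, and rescale time so that $\ell=1$. Then $\lambda=1+A+B$ and $a+u=\Gamma-1$. Put
$$\kappa=\frac{\Gamma-1}{\Gamma+1}\le\frac{13}{23},\qquad k^2=\frac{\kappa^2}{1-\kappa^2}=\frac{(a+u)^2}{4\Gamma},$$
$$\kappa_u=\frac u{2+u},\qquad k_u^2=\frac{\kappa_u^2}{1-\kappa_u^2}=\frac{u^2}{4(1+u)} .$$
By (A.1), it suffices to prove $K\le k^2$.

We use two elementary facts. A variable in $[0,y]$ with mean $\mu$ has variance at most $\mu(y-\mu)$ [18]. Also, for $z>0$,
$$\frac{\mu(y-\mu)}{(z+\mu)^2}\le\frac{y^2}{4z(z+y)},\tag{A.6}$$
by the arithmetic–geometric mean inequality for $z(y-\mu)$ and $(z+y)\mu$.

*Step 1: a bound on covariances.* As in Wielandt's inequality, $1\le\lambda\le\Gamma$ implies $|\lambda-2\Gamma/(\Gamma+1)|\le\kappa\lambda$. Hence
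$$|{\rm Cov}_t(g,\lambda)|\le\kappa E_t(\lambda|g-E_tg|).$$
The Cauchy–Schwarz inequality and Lemma 2 give
$$\Big|\int wS\,{\rm Cov}_t(g,\lambda)\Big|\le\kappa\,\omega\,{\rm Var}(g)^{1/2}.\tag{A.7}$$
In particular $|r|\le\kappa$, which settles the case $b\le r$. Assume from now on that $b>r$. The same argument, applied to $1+B\in[1,1+u]$ and using $1+B\le\lambda$, gives $|c_B|\le\kappa_u\omega$.

*Step 2: a bound on $b$.* Let $\mu_A=EA$, $\mu_B=EB$, $\sigma_B^2={\rm Var}(B)$ and $m_0=m(0)=1+\mu_A+\mu_B$.

Since $\int Sm\le1$, we have $\int wSm\le\omega$. Also $m'=-{\rm Var}_t(\lambda)$ and
$$\int_t^\tau wS\le w(t)\int_t^\tau Sm\le w(t)S(t).$$
By Fubini's theorem, and then (A.7) with $g=B$,
$$m_0D=\int wSm+\int wS(m_0-m)\le\omega+\int wS\,{\rm Var}_t(\lambda)\le\omega(1+\sigma_Ar+\kappa\sigma_B).$$
Therefore
$$b\le b_0+\frac{\sigma_A^2}{m_0}\,r,\qquad b_0=\frac{\sigma_A(1+\kappa\sigma_B)}{m_0}.\tag{A.8}$$

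We claim that
$$b_0^2+k_u^2\le k^2.\tag{A.9}$$
By (A.6), $\sigma_A^2/m_0^2\le a^2/\{4(1+\mu_B)(1+a)\}$. Since $\sigma_B^2\le\mu_Bu$, we have $(1+\kappa\sigma_B)^2\le(1+\mu_B)(1+\kappa^2u)$. It follows that
$$4\Gamma(b_0^2+k_u^2)\le a^2+u^2+au\Big\{\frac{a(1+\kappa^2\Gamma)}{1+a}+\frac u{1+u}\Big\}.$$
Because $\kappa^2\Gamma\le5/4$, the expression in braces is at most
$$\frac{13}4-\frac{9/4}{1+a}-\frac1{1+u}\le\frac{13}4-\frac{25/4}{2+a+u}\le\frac{13}4-\frac{6.25}{4.6}<2 .$$
This proves (A.9).

*Step 3: the case $r\ge0$.* We need $b\le r+k(1-r^2)^{1/2}$. The right side is concave in $r$ and the bound (A.8) is affine, so it suffices to compare them at $r=0$ and $r=\kappa$. At $r=0$ we use (A.9).

At $r=\kappa$ the right side is $2\kappa$. The bound (A.8) is at most $s(1+\kappa s)/m_0$, where $s=\sigma_A+\sigma_B$. The variance bound and the Cauchy–Schwarz inequality give $s^2\le(m_0-1)(\Gamma-m_0)$.

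Write $m_0=(1-\kappa x)/(1-\kappa)$ with $|x|\le1$. Then $s\le\kappa(1-x^2)^{1/2}/(1-\kappa)$, and it suffices to show
$$(1-x^2)^{1/2}+q(1-x^2)+2\kappa|x|\le2,\qquad q=\frac{\kappa^2}{1-\kappa}.$$
The left side increases with $\kappa$, so take $\kappa=13/23$ and $q=169/230$. Use $(1-x^2)^{1/2}\le1-x^2/2$ and maximize the resulting quadratic. The left side is then at most
$$1+q+\frac{\kappa^2}{q+1/2}<1.994 .$$

*Step 4: the case $r<0$.* Here $b\le b_0$ by (A.8). Put
$$x=-r,\qquad\nu=D^{-1}\int w\phi,\qquad y=-c_B/\omega=x+b\nu .$$
By Step 1, $0<y\le\kappa_u$.

Let $\bar B=D^{-1}\int wS\,E_tB$. The Cauchy–Schwarz inequality, the variance bound and Jensen's inequality give
$$c_B^2\le\nu D\int wS\,{\rm Var}_t(B)\le\nu D^2\bar B(u-\bar B).$$
Also $\omega\ge\int wSm\ge D(1+\bar B)$. Thus (A.6) gives $y^2\le\nu k_u^2$.

Set $\nu_0=y^2/k_u^2\le\nu$. Then $k_u^2\nu_0=y^2\ge(x+b\nu_0)^2$. Moreover, $1/\nu_0\ge k_u^2/\kappa_u^2=1+k_u^2$, and $\nu_0\ge y^2\ge x^2$ because $k_u\le1$. Hence
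$$k_u^2\ge\frac{x^2}{\nu_0}+2bx+b^2\nu_0\ge x^2(1+k_u^2)+2bx+b^2x^2 .$$
This rearranges to $(b+x)^2\le(b^2+k_u^2)(1-x^2)$. Therefore $K\le b_0^2+k_u^2\le k^2$ by (A.9).

The remaining claims of the theorem were shown in Section 4. ∎
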